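# A short proof of asymptotic normality for weighted Trust Region Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for relatively sparse treatment policies rests on Theorem 1 of Weisenthal, Thurston, and Ertefaie (2023b). It states that the weighted Trust Region Policy Optimization estimator is consistent and asymptotically normal when the behavioral policy is estimated. We give a short, self-contained proof. An exact identity shows that the weighted objective is an ordinary sample average, up to an error of order $1/n$. One perturbation lemma then gives consistency, rate, and linear expansion, for the behavioral and the suggested policy alike. The only limit theorem we import is the central limit theorem for i.i.d. vectors. The proof needs fewer assumptions than the original, gives the order of the remainder, and extends to the adaptive Lasso. We also correct the printed formula for one matrix in the limit law.

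## 1 Introduction

A new treatment policy is easier to justify if it departs from the standard of care in only a few coefficients, and if those coefficients come with confidence intervals. Weisenthal et al. (2023a) introduced relative sparsity for the first purpose. For the second, Weisenthal et al. (2023b), henceforth WTE, combined it with a weighted (self-normalized) version of Trust Region Policy Optimization (TRPO; Schulman et al., 2015). Their main result, Theorem 1, gives the limit law of the weighted TRPO estimator. Their Theorem 2 adds an adaptive Lasso penalty (Zou, 2006). Weisenthal (2026) builds on these results without reproving them, and we know of no other proof written for this estimator.

WTE prove Theorem 1 in stages. Three lemmas treat the convergence of the objective and its derivatives, using six-term formulas for the sample Hessian and cross derivative. Consistency comes from a uniform law of large numbers and a theorem on two-step estimators (Wooldridge, 2010). Normality comes from extending Theorem 5.41 of van der Vaart (1998), with likelihood theory cited for the behavioral policy. The general theory of Newey and McFadden (1994) has the same stages: consistency, then convergence of a sample Hessian or Jacobian, then its inversion. The deterministic inequalities of Kuchibhotla (2018) expand a local root of the gradient. For a nonconcave objective such as this one, that root must still be identified with the global maximizer.

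We simplify the argument in three ways. First, we remove the weighting before differentiating, so no formula for any derivative of the weighted objective is needed. Second, one global inequality gives the $\sqrt n$ rate directly, so there is no separate proof of consistency and no random matrix to invert. Third, the same lemma covers the behavioral estimator, so its asymptotics are neither assumed nor cited. The whole proof of the main theorem is in Appendices A.1–A.3.

The individual devices are known, and our contribution is to combine them. Linearizing a self-normalized average is classical (Owen, 2013, Chapter 9), and Jeunen and Gupta (2026) use the exact decomposition at a fixed policy. Bounding a random objective uniformly through Sobolev's inequality is familiar from quasi-likelihood analysis (e.g., Yoshida, 2011). Comparing quadratic growth with a Lipschitz perturbation is standard in optimization (Bonnans and Shapiro, 2000, Proposition 4.32). We prove what we need of each.

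## 2 Notation

As in WTE, subscripts $0$ and $n$ mark estimands and estimators. We write $E$ for expectation under the data-generating law, $E_n$ for the sample average, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes nonrandom constants that do not depend on $n$.

Suggested coefficients $\beta$ and behavioral coefficients $b$ are sought in compact sets $B,B'\subset\mathbb R^K$. Fix a closed cube $Q\supset B\cup B'$ with side at least one. For a smooth function $g$ on $Q$ or on $Q\times Q$, let $\|g\|$ be the largest absolute value taken there by $g$ or by any of its first or second partial derivatives. By the product rule, $\|gh\|\le 4\|g\|\,\|h\|$.

## 3 Background

### 3.1 Markov decision processes (MDPs)

We observe $n$ i.i.d. trajectories $(S_0,A_0,\dots,S_T,A_T,S_{T+1})$, with states $S_t\in\mathbb R^K$ and actions $A_t\in\{0,1\}$. Transitions may depend on the whole history. Policies have the form $\pi_\theta(1\mid s)=\operatorname{expit}(\theta^\top s)$. Given a reward function $R$, define the return, the log likelihood, and the importance ratio by

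$$
G=\sum_{t=0}^T R(S_t,A_t,S_{t+1}),\qquad
\ell_\theta=\sum_{t=0}^T\log\pi_\theta(A_t\mid S_t),\qquad
r(\beta,b)=e^{\ell_\beta-\ell_b}.
$$

The data are generated under $\pi_{b_0}$. The value $V_0(\beta)$ is the expected return when $\pi_\beta$ replaces $\pi_{b_0}$ and the initial and transition laws are unchanged. The density of the new trajectory law with respect to the old one is $r(\beta,b_0)$, so

$$
E\,r(\beta,b_0)=1,\qquad E\{r(\beta,b_0)G\}=V_0(\beta). \tag{1}
$$

### 3.2 Trust Region Policy Optimization (TRPO)

For fixed $\gamma>0$, the estimand $\beta_{0,\gamma}$ maximizes over $B$ the value less a Kullback–Leibler penalty,

$$
M_0(\beta,b_0)=V_0(\beta)+\gamma E\log r(\beta,b_0).
$$

## 4 Estimation

The weighted TRPO objective and its population counterpart are

$$
M_n(\beta,b)=\frac{E_n(rG)}{E_n r}+\gamma E_n\log r,\qquad
M(\beta,b)=\frac{E(rG)}{E r}+\gamma E\log r. \tag{2}
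$$

By (1), $M(\cdot,b_0)=M_0(\cdot,b_0)$. The estimators are any measurable maximizers

$$
b_n\in\arg\max_{b\in B'}E_n\ell_b,\qquad
\beta_{n,\gamma}\in\arg\max_{\beta\in B}M_n(\beta,b_n).
$$

Define the following gradient, Hessian, and cross derivative, all evaluated at $(\beta_{0,\gamma},b_0)$:

$$
J_n=\nabla_\beta M_n,\qquad
H_0=\frac{\partial^2M}{\partial\beta\,\partial\beta^\top},\qquad
X_0=\frac{\partial^2M}{\partial\beta\,\partial b^\top}. \tag{3}
$$

The quantities $J_n$ and $H_0$ are those of WTE. By Lemma 1 below, $X_0$ is the probability limit of the cross derivative $X_n$ of $M_n$, which is the role it has in their proof. Remark 1 discusses their formula for it.

## 5 Theory

### 5.1 Assumptions

The following assumptions are in force throughout.

**Assumption 1.** Given the history through $S_t$, the action $A_t$ has law $\pi_{b_0}(\cdot\mid S_t)$, where $b_0$ is interior to $B'$.

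**Assumption 2.** The states are bounded, and $EG^2<\infty$.

**Assumption 3.** The maximizer $\beta_{0,\gamma}$ is unique and interior to $B$, and $H_0$ is nonsingular.

WTE assume all of this, using interiority tacitly when they set gradients to zero. They also assume bounded rewards, dominated third derivatives, and $\sqrt n$-consistency of $b_n$, none of which we need to assume. Their causal assumptions give $V_0$ its counterfactual meaning and play no further part in the limit theory.

### 5.2 Preliminary results

Define the following functions of $(\beta,b)$:

$$
\rho=\frac r{Er},\qquad V=E(\rho G),\qquad
\psi=\rho\,(G-V)+\gamma(\log r-E\log r).
$$

Note that $E\rho=1$ and $E\psi=0$ at every $(\beta,b)$. The first lemma replaces the weighted objective by an ordinary average.

**Lemma 1.** *Both $\|E_n\ell-E\ell\|$ and $\|M_n-M\|$ are $O_P(n^{-1/2})$, and*

$$
\|M_n-M-E_n\psi\|=O_P(n^{-1}). \tag{4}
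$$

*Proof.* See Appendix A.1.

The second lemma passes from objectives to their maximizers.

**Lemma 2.** *Let $\Theta\subset Q$ be compact. Let $F$ be a smooth, nonrandom function on $Q$ whose maximizer $\theta_0$ over $\Theta$ is unique and interior, with nonsingular Hessian $H$. Let $\theta_n$ maximize over $\Theta$ a smooth random function $F_n$ with $\|F_n-F\|=O_P(n^{-1/2})$. Then $\theta_n-\theta_0=O_P(n^{-1/2})$, and*

$$
\theta_n-\theta_0=-H^{-1}\nabla F_n(\theta_0)+O_P(n^{-1}).
$$

*Proof.* See Appendix A.2.

### 5.3 Weighted TRPO consistency and asymptotic normality

Let $I_0=-E\nabla^2\ell_{b_0}$, which Appendix A.3 shows to be positive definite. Put

$$
z=\nabla_\beta\psi(\beta_{0,\gamma},b_0),\qquad q=I_0^{-1}\nabla\ell_{b_0}.
$$

**Theorem 1.**

*(i) We have $\beta_{n,\gamma}\xrightarrow{p}\beta_{0,\gamma}$.*

*(ii) We have $\sqrt n\,(J_n,\,b_n-b_0)\xrightarrow{\mathcal L}(z_0,q_0)$, a centered normal vector with the covariance of $(z,q)$, and*

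$$
\sqrt n\,(\beta_{n,\gamma}-\beta_{0,\gamma})\xrightarrow{\mathcal L}-H_0^{-1}(z_0+X_0q_0). \tag{5}
$$

*More precisely,*

$$
\beta_{n,\gamma}-\beta_{0,\gamma}=-H_0^{-1}E_n(z+X_0q)+O_P(n^{-1}). \tag{6}
$$

*Proof.* See Appendix A.3.

**Remark 1.** WTE use $X_0$ as the limit of $X_n$ (their Lemma 3), but define it as the cross derivative of a population objective with no denominator $Er$. That objective is $V_0+\gamma E_b\log r$ in their equation (5), where $E_b$ is expectation under $\pi_b$, and it is $E(rG+\gamma\log r)$ in their Appendix A.7. Taken literally, either definition makes (5) false.

To see this, take $T=0$, $K=1$, $B=B'$, $S_0$ uniform on $[-1,1]$, and $G\equiv\gamma$. Then $M_n=\gamma+\gamma E_n(\ell_\beta-\ell_b)$, so $\beta_{n,\gamma}=b_n$, $\beta_{0,\gamma}=b_0$, and the true limit is $q_0$. Since $H_0=-\gamma I_0$ and $z_0=\gamma I_0q_0$, the right side of (5) is $\{1+X_0/(\gamma I_0)\}q_0$. The two printed objectives have cross derivatives $\gamma I_0$ and $-\gamma I_0$, which give the limits $2q_0$ and $0$. Definition (3) gives $X_0=0$ and the correct limit. The discrepancy arises because $Er=1$ is guaranteed only at $b=b_0$, so this identity cannot be differentiated in $b$.

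**Remark 2.** The proof needs no formula for $z$, but one is useful for standard errors. From (1) and $\nabla_\beta M(\beta_{0,\gamma},b_0)=0$,

$$
z=\{r(G-V_0)+\gamma\}\nabla\ell_\beta-(r-1)\nabla V_0,
$$

evaluated at $(\beta_{0,\gamma},b_0)$. This differs from the summand in the variance estimator (25) of WTE. In the example of Remark 1, that estimator converges to $4/I_0$, while the asymptotic variance is $1/I_0$.

### 5.4 Adaptive Lasso asymptotic normality

Fix $\delta>0$ and put $w_{n,k}=|\beta_{n,\gamma,k}-b_{n,k}|^{-\delta}$. With the convention $\infty\cdot0=0$, let $\beta_{n,\gamma,\lambda}$ maximize over $B$

$$
nM_n(\beta,b_n)-\lambda_n\sum_{k=1}^K w_{n,k}|\beta_k-b_{n,k}|.
$$

Let $\mathcal A=\{k:\beta_{0,\gamma,k}\ne b_{0,k}\}$ be the active set.

**Theorem 2.** *Suppose that $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\delta-1)/2}\to\infty$. With probability tending to one, $\beta_{n,\gamma,\lambda,k}=b_{n,k}$ for every $k\notin\mathcal A$. Moreover,*

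$$
\sqrt n\,(\beta_{n,\gamma,\lambda}-\beta_{0,\gamma})_{\mathcal A}
\xrightarrow{\mathcal L}
-(H_{0,\mathcal{AA}})^{-1}\{(z_0+X_0q_0)_{\mathcal A}+H_{0,\mathcal{AA}^c}\,q_{0,\mathcal A^c}\}.
$$

*Proof.* See Appendix A.4.

This is the limit derived in Appendix A.15 of WTE. The statement of their Theorem 2 omits two factors of $1/2$ that appear in that derivation.

## 6 Discussion

The proof is short because the logistic model with bounded states supplies derivatives of every order. The variance of a sample mean then controls the objective and its derivatives over the whole parameter set, at rate $n^{-1/2}$. Given that bound, the error from weighting is a product of two small terms, and the estimated behavioral policy is one more small perturbation of the objective. No concavity of the TRPO objective is used.

As in WTE, the results concern fixed $K$, $T$, and $\gamma$ and a fixed data-generating law. The constants may grow exponentially with the horizon, and we make no claim of uniformity as $\gamma\to0$.

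## A Appendix

### A.1 Proof of Lemma 1

The function $\ell$ is jointly smooth in the parameter and the bounded states. Hence, on compact parameter sets, $\ell$, $r$, $\rho$, and each of their derivatives have nonrandom bounds, and $r$ and $\rho$ are bounded away from zero. In particular, $\|1/E_n\rho\|\le C$.

Let $f$ be any of $\ell$, $\rho$, $\rho(G-V)$, and $\psi$. Then $f$ and each of its derivatives is bounded by a constant times $1+|G|$, so differentiation commutes with $E$. By the formula for the variance of a sample mean, for each multi-index $\alpha$,

$$
E\,|\partial^\alpha(E_nf-Ef)|\le C_\alpha n^{-1/2}
$$

at every point of the cube.

On a $d$-dimensional cube with side at least one, every smooth $g$ satisfies

$$
\sup|g|\le\sum_{\alpha\in\{0,1\}^d}\int|\partial^\alpha g|.
$$

For $d=1$, this follows by averaging $|g(x)|\le|g(y)|+\int|g'|$ over $y$. For general $d$, apply that case to each coordinate in turn. Now take $g$ to be $E_nf-Ef$ and its first and second derivatives, and take expectations. This gives

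$$
E\,\|E_nf-Ef\|\le Cn^{-1/2}. \tag{7}
$$

Finally, $E_n(rG)/E_nr=E_n(\rho G)/E_n\rho$, so (2) gives the exact identity

$$
M_n-M-E_n\psi=\frac{E_n\{\rho(G-V)\}\cdot E_n(1-\rho)}{E_n\rho}.
$$

Both averages in the numerator have mean zero, so both have norm $O_P(n^{-1/2})$ by (7). This proves (4). The other two claims follow from (4) and (7) with $f=\ell$ and $f=\psi$. ∎

### A.2 Proof of Lemma 2

At the interior maximum, $\nabla F(\theta_0)=0$, and the nonsingular matrix $H$ is negative definite. The ratio $\{F(\theta_0)-F(\theta)\}/|\theta-\theta_0|^2$ is therefore bounded away from zero near $\theta_0$. It is continuous and positive on the rest of $\Theta$. By compactness, it is at least some $c>0$ on $\Theta\setminus\{\theta_0\}$.

Put $D=F_n-F$ and $u=\theta_n-\theta_0$. Since $F_n(\theta_n)\ge F_n(\theta_0)$,

$$
c|u|^2\le F(\theta_0)-F(\theta_n)\le D(\theta_n)-D(\theta_0)\le C\|D\|\,|u|. \tag{8}
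$$

Thus $u=O_P(n^{-1/2})$. Taylor's theorem for $\nabla F$ and the mean value inequality for $\nabla D$ give, whenever $\theta_0+u\in Q$,

$$
|\nabla F_n(\theta_0+u)-\nabla F_n(\theta_0)-Hu|\le C\big(|u|^2+\|D\|\,|u|\big). \tag{9}
$$

For our $u$, the right side is $O_P(n^{-1})$. With probability tending to one, $\theta_n$ is interior to $\Theta$, so that $\nabla F_n(\theta_n)=0$. Multiplying by $H^{-1}$ finishes the proof. ∎

### A.3 Proof of Theorem 1

*The behavioral policy.* The gradient of $b\mapsto E\ell_b$ is $E\sum_t\{A_t-\pi_b(1\mid S_t)\}S_t$, which vanishes at $b_0$ by Assumption 1. Its Hessian is $-E\sum_t\pi_b(0\mid S_t)\pi_b(1\mid S_t)S_tS_t^\top$. A null vector $v$ of this matrix satisfies $v^\top S_t=0$ almost surely for all $t$. Then $M(\cdot,b_0)$ is constant in the direction $v$, so $H_0v=0$ and $v=0$.

The Hessian is thus negative definite everywhere, and $b_0$ is the unique maximizer of $E\ell$. By Lemma 1, we may apply Lemma 2 with $F_n=E_n\ell$ and $F=E\ell$ to get

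$$
b_n-b_0=E_nq+O_P(n^{-1})=O_P(n^{-1/2}). \tag{10}
$$

*The suggested policy.* Now take $F_n=M_n(\cdot,b_n)$ and $F=M(\cdot,b_0)$. Because $M$ is smooth,

$$
\|F_n-F\|\le\|M_n-M\|+C|b_n-b_0|=O_P(n^{-1/2}).
$$

Lemma 2 applies again. It proves (i) and gives

$$
\beta_{n,\gamma}-\beta_{0,\gamma}=-H_0^{-1}\nabla F_n(\beta_{0,\gamma})+O_P(n^{-1}).
$$

Write $M_n=M+(M_n-M)$ and argue as in (9), this time varying $b$. We obtain

$$
\nabla F_n(\beta_{0,\gamma})=J_n+X_0(b_n-b_0)+O_P(n^{-1}). \tag{11}
$$

Since $\nabla_\beta M(\beta_{0,\gamma},b_0)=0$, equation (4) gives $J_n=E_nz+O_P(n^{-1})$. Together with (10), this proves (6).

The vector $(z,q)$ is bounded by $C(1+|G|)$, so it is square integrable. It has mean zero because $E\psi\equiv0$ and $E\nabla\ell_{b_0}=0$. The central limit theorem for $E_n(z,q)$ now gives (ii). ∎

### A.4 Proof of Theorem 2

As in Fan and Li (2001), we first obtain the rate and then use the first-order conditions. Keep $F_n=M_n(\cdot,b_n)$, $F=M(\cdot,b_0)$, and $D=F_n-F$. Write $\hat\beta=\beta_{n,\gamma,\lambda}$, $u=\hat\beta-\beta_{0,\gamma}$, and $\mu_k=\lambda_nw_{n,k}/n$. Then $\hat\beta$ maximizes $F_n(\beta)-\sum_k\mu_k|\beta_k-b_{n,k}|$ over $B$.

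By Theorem 1, $w_{n,k}$ has a finite probability limit for $k\in\mathcal A$, and $\sqrt n(\beta_{n,\gamma,k}-b_{n,k})=O_P(1)$ for $k\notin\mathcal A$. The conditions on $\lambda_n$ therefore give

$$
\sqrt n\,\mu_k\xrightarrow{p}0\quad(k\in\mathcal A),\qquad
\sqrt n\,\mu_k\xrightarrow{p}\infty\quad(k\notin\mathcal A). \tag{12}
$$

In what follows, we discard events whose probability tends to zero.

Let $\tilde\beta$ agree with $\beta_{0,\gamma}$ on $\mathcal A$ and with $b_n$ off $\mathcal A$. Then $e=|\tilde\beta-\beta_{0,\gamma}|\le|b_n-b_0|$, so $\tilde\beta\in B$. Also, $F(\beta_{0,\gamma})-F(\tilde\beta)\le Ce^2$, and the penalty at $\tilde\beta$ exceeds that at $\hat\beta$ by at most $|\mu_{\mathcal A}|\,|u|$. Comparing $\hat\beta$ with $\tilde\beta$ as in (8) gives

$$
c|u|^2\le F(\beta_{0,\gamma})-F(\hat\beta)\le Ce^2+C\|D\|(|u|+e)+|\mu_{\mathcal A}|\,|u|.
$$

Hence $u=O_P(n^{-1/2})$, and $\hat\beta$ is interior to $B$. By (9) and (11),

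$$
\nabla F_n(\hat\beta)=J_n+X_0(b_n-b_0)+H_0u+O_P(n^{-1})=O_P(n^{-1/2}). \tag{13}
$$

Optimality in coordinate $k$ requires $|\partial_kF_n(\hat\beta)|\le\mu_k$, with equality unless $\hat\beta_k=b_{n,k}$. For $k\notin\mathcal A$, equations (12) and (13) rule out equality. Thus $\hat\beta_k=b_{n,k}$ for these $k$, and $u_{\mathcal A^c}=(b_n-b_0)_{\mathcal A^c}$.

For $k\in\mathcal A$, the inequality gives $\partial_kF_n(\hat\beta)=o_P(n^{-1/2})$. The rows of (13) indexed by $\mathcal A$ now read

$$
H_{0,\mathcal{AA}}\,u_{\mathcal A}
=-\{J_n+X_0(b_n-b_0)\}_{\mathcal A}-H_{0,\mathcal{AA}^c}(b_n-b_0)_{\mathcal A^c}+o_P(n^{-1/2}).
$$

The matrix $H_{0,\mathcal{AA}}$ is invertible because $H_0$ is negative definite. Theorem 1 (ii) gives the stated limit. ∎
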